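\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Kd}{\mathcal K_d}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{No local summability test is equivalent to RKHS stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel-based system identification searches for impulse responses in stable reproducing kernel Hilbert spaces (RKHSs), i.e.\ those contained in $\ell_1$. Bisiacco and Pillonetto proved that absolute summability of the kernel, although sufficient for stability, is not necessary. We show that no local test can close this gap. Such a test is a series of arbitrary nonnegative terms. Each term may use the moduli of all the kernel entries, together with the signs in one row or in one finite submatrix, whose size may grow at any prescribed rate. For every countable list of these tests there is a stable kernel that fails all the sufficient ones, and an unstable kernel with the same moduli that passes all the necessary ones. Their diagonal can be any sequence that does not already decide stability. We also determine, for every $p>0$ and every diagonal, whether there is a stable kernel with that diagonal whose entries are not $p$-summable.
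\end{abstract}

\section{Introduction}

Regularized identification of a linear system starts from the choice of a positive semidefinite kernel $K$. The impulse response is then estimated within the associated reproducing kernel Hilbert space (RKHS) \cite{SS,Survey}. To encode BIBO stability one asks that this space contain only absolutely summable sequences, in which case $K$ is called stable. This happens exactly when $K$ sends every bounded input to a summable output \cite{Carmeli,Dinuzzo}. The criterion involves uncountably many series, so it is natural to look for a single series, built from the entries of $K$, that does the same job.

The first candidate is $\sum_{i,j}|K_{ij}|$. Bisiacco and Pillonetto \cite{BP} ruled it out by constructing a stable kernel for which it diverges, and later carried their example over to continuous time \cite{BPct}. Other candidates have been examined one at a time. By \cite{BPfound,KS},
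\begin{equation}\label{chain}
\sum_i\sqrt{K_{ii}}<\infty\ \Rightarrow\ \sum_{i,j}|K_{ij}|<\infty\ \Rightarrow\ K\text{ stable}\ \Rightarrow\ \sum_iK_{ii}<\infty\ \Rightarrow\ \sum_{i,j}K_{ij}^2<\infty,
\end{equation}
and no arrow can be reversed. It is also known that the norm of the kernel operator can be computed on inputs with values $\pm1$ \cite{BPtest}, and a weaker, probabilistic notion of stability was recently characterized in \cite{PBcomp}. These works leave open whether a better designed summability condition could be equivalent to stability. It might use weights, mixed norms, minors, norms of growing blocks or well chosen inputs.

Our first main result, Theorem \ref{main1}, excludes all these possibilities at once. It extends the theorem of \cite{BP} from one series to every countable family of \emph{local tests}, a class that includes the four series in \eqref{chain}. It covers necessary tests as well as sufficient ones, and it holds for every diagonal that \eqref{chain} leaves undecided.

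The second main result, Theorem \ref{main2}, measures how far from summable a stable kernel can be. Let the diagonal be summable, with nonincreasing rearrangement $d^*$, and let $1<p<4/3$. Then all stable kernels with this diagonal have $p$-summable entries if and only if
\[
\sum_n n\,(d_n^*)^{p/(2-p)}<\infty .
\]
The remaining exponents are settled too. The number $4/3$ comes from Littlewood \cite{Littlewood}, who proved that matrices bounded from $\ell_\infty$ to $\ell_1$ are $4/3$-summable and that this exponent is optimal for general matrices. What we add is the exact dependence on the diagonal in the positive semidefinite case.

Section \ref{S2} defines local tests. Section \ref{S3} introduces two classes of random sign matrices, and Section \ref{S4} turns them into positive semidefinite matrices that look alike locally but have very different norms. These are assembled into kernels in Section \ref{S5}. The two main results are proved in Sections \ref{S6} and \ref{S7}.

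\section{Problem statement}\label{S2}

A kernel is a real symmetric positive semidefinite matrix indexed by $\N=\{1,2,\dots\}$. We write $|K|$ for the matrix with entries $|K_{ij}|$, $\succeq$ for the positive semidefinite order and $\one$ for a vector of ones. The Euclidean norm and the spectral norm are both denoted by $\|\cdot\|_2$. For a finite or infinite $K\succeq0$, let
\[
\|K\|_{\infty,1}:=\sup\{u^\top Ku:\ u\text{ finitely supported},\ \|u\|_\infty\le1\}.
\]
For a finite matrix this is the operator norm from $\ell_\infty$ to $\ell_1$, because $(v^\top Ku)^2\le(v^\top Kv)(u^\top Ku)$. It is additive over the blocks of a block-diagonal matrix.

\begin{theorem}[RKHS stability \cite{Carmeli,CP}]\label{known}
A kernel $K$ is stable if and only if $Ku\in\ell_1$ for all $u\in\ell_\infty$, and also if and only if $\|K\|_{\infty,1}<\infty$.
\end{theorem}

Given a nonnegative sequence $d$, let $\Kd$ be the set of kernels with $K_{ii}=d_i$ for all $i$. By \eqref{chain}, all of them are stable if $\sum_i\sqrt{d_i}<\infty$, and none is stable if $\sum_id_i=\infty$. We call $d$ \emph{critical} in the remaining case
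\[
\sum_i d_i<\infty,\qquad \sum_i\sqrt{d_i}=\infty .
\]
We now specify the tests to be considered. Intervals are intervals of integers.

\begin{definition}\label{deftest}
Let $m:\N\to\N$ be nondecreasing, with $m(i)\ge i$. An \emph{$m$-window} is either a row $\{i\}\times\N$ or a square $S\times S$, where
\begin{equation}\label{window}
S=[i_1,m(i_1)]\cup\dots\cup[i_r,m(i_r)],\qquad i_1<\dots<i_r,\qquad r\le m(i_1).
\end{equation}
A \emph{local test} is a map of the form
\[
T(K)=\sum_U\Phi_U\big(|K|,K_U\big).
\]
Here $U$ runs over the $m$-windows for some fixed $m$, $K_U$ is the restriction of $K$ to $U$, and the $\Phi_U$ are arbitrary functions with values in $[0,\infty]$. The kernel \emph{passes} the test if $T(K)<\infty$ and \emph{fails} it otherwise. The test is \emph{sufficient on $\Kd$} if every kernel in $\Kd$ that passes it is stable. It is \emph{necessary on $\Kd$} if every stable kernel in $\Kd$ passes it.
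\end{definition}

No regularity is required of the $\Phi_U$, and $m$ may grow arbitrarily fast. The following are all local tests:
\begin{itemize}
\item $\sum_{i,j}\varphi_{ij}(K_{ij})$, for any functions $\varphi_{ij}\ge0$;
\item any condition on $|K|$ alone, expressed by one term with values $0$ and $\infty$;
\item $\sum_i|\sum_jK_{ij}u_j|$ for a fixed input $u$, a divergent inner series counting as $\infty$;
\item any series of nonnegative functions of minors, or of cyclic products of entries, whose order is bounded in terms of the smallest index involved;
\item the sum of any norms of the blocks of $K$, for a fixed partition of $\N$ into finite intervals.
\end{itemize}
Our problem is to decide whether a local test, or a countable list of them, can separate the stable kernels in $\Kd$ from the unstable ones.

\section{Two classes of random sign matrices}\label{S3}

We compare uniformly random signs with signs that are correlated with a hidden vector. Bounding the likelihood ratio of such a planted model is a standard idea in statistics, see e.g.\ \cite{PWBM}. Here a window may contain an entire group of indices, so the hidden vector will be spread over many groups of rapidly increasing size.

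Fix $\varepsilon\in(0,1)$, $t\in\N$ and a nondecreasing $\mu:\N\to\N$. A finite nonempty set $S\subset\N$ is called \emph{$\mu$-small} if $|S|\le\mu(\min S)$. For $\mu(i)=i$ these are the sets of Schreier \cite{Schreier}. Choose an integer $L$ and $\eta\in(0,1)$ such that
\begin{equation}\label{Leta}
L\ge\frac{32\pi}{\varepsilon^2},\qquad \frac{e^\eta}{(1-\eta)^2}\le1+\varepsilon .
\end{equation}
Let $Y_n$ be a sum of $n$ independent uniform signs, and let $\gamma=\sqrt{2/\pi}$. We take consecutive intervals $G_1,\dots,G_L$, starting at $t$, with odd cardinalities $n_1,\dots,n_L$ and union $G$. Put $\gamma_l=\E|Y_{n_l}|/\sqrt{n_l}$ and, for $l\ge2$,
\[
F_l=G_1\cup\dots\cup G_{l-1},\qquad \mu_l=\mu(\max F_l),\qquad
\delta_l=\max_{0\le s\le\mu_l}\mathbb P\big(|Y_{n_l-s}|\le s\big).
\]
The $n_l$ are chosen in turn, so large that $|\gamma_l-\gamma|\le1/L$ and, for $l\ge2$,
\begin{equation}\label{sizes}
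n_l\ge2\mu_l|F_l|,\qquad \frac{16|F_l|^2}{n_l}\le\frac\eta L,\qquad \mu_l\delta_l\le\frac\eta L .
\end{equation}
This is possible because $F_l$ and $\mu_l$ are fixed before $n_l$, while $\gamma_l\to\gamma$ and $\delta_l\to0$ as $n_l\to\infty$ by the central limit theorem. Note that
\begin{equation}\label{few}
S\ \mu\text{-small},\quad \min S\in G_k\qquad\Longrightarrow\qquad |S|\le\mu_l\quad\text{for all }l>k.
\end{equation}

Consider the pairs $(x,W)$, where $x\in\{\pm1\}^G$ and $W$ is an array of signs $W_{ji}$ indexed by $j\in G_l$, $i\in F_l$, $2\le l\le L$. Let $P_0$ be the uniform distribution on these pairs. Let $Q_0$ have density
\begin{equation}\label{density}
\prod_{1\le k<l\le L}\ \prod_{j\in G_l}(1+x_j\sigma_{jk}),\qquad \sigma_{jk}:=\sgn\sum_{i\in G_k}x_iW_{ji},
\end{equation}
with respect to $P_0$. The sums are nonzero since $n_k$ is odd. For fixed $x$, the factors in \eqref{density} are nonnegative, have mean one and involve disjoint sets of entries of $W$. So $Q_0$ is a probability distribution, and under $Q_0$ the vectors $(W_{ji})_{i\in G_k}$ are independent given $x$.

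For $S\subset G$, let $W_S$ collect the entries $W_{ji}$ with both $i$ and $j$ in $S$.

\begin{lemma}\label{Lratio}
For every $\mu$-small $S\subset G$ and every sign pattern $y$,
\[
Q_0(W_S=y)\le e^\eta P_0(W_S=y).
\]
\end{lemma}

\begin{proof}
Let $\min S\in G_k$. The ratio of the two probabilities is the uniform average of \eqref{density} over $x$ and over the entries outside $W_S$, with $W_S=y$. We first fix $x$ and average over those entries. The factor indexed by $(j,h)$ becomes $1+x_j\psi_{jh}$, where $\psi_{jh}\in[-1,1]$ is the average of $\sigma_{jh}$. This number depends only on $y$ and $(x_i)_{i\in G_h}$. It vanishes unless $j\in S$ and $S$ meets $G_h$. In particular it vanishes for $h<k$.

Let $h>k$, $j\in S$ and $s=|S\cap G_h|$, so that $s\le\mu_h$ by \eqref{few}. Then $\psi_{jh}=\E\sgn(c+Y_{n_h-s})$ for some $c$ with $|c|\le s$. On the event $|Y_{n_h-s}|>s$ the sign is that of $Y_{n_h-s}$, so this event contributes zero by symmetry. Hence $|\psi_{jh}|\le\delta_h$. For each $h>k$, at most $|S|\le\mu_h$ factors differ from one. By \eqref{sizes}, the product of all the factors with $h>k$ is at most
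\[
\prod_{h>k}(1+\delta_h)^{\mu_h}\le e^\eta .
\]
What remains is the nonnegative product $\prod_j(1+x_j\psi_{jk})$, over the indices $j\in S$ lying in groups after $G_k$. The corresponding $x_j$ are uniform signs, independent of each other and of $(x_i)_{i\in G_k}$. So this product has mean one.
\end{proof}

Let $V$ be a real array indexed like $W$, with rows $v_j=(V_{ji})_{i\in F_l}$ for $j\in G_l$. We call $V$ \emph{balanced} if
\[
\Big\|\frac1{n_l}\sum_{j\in G_l}v_jv_j^\top\Big\|_2\le2,\qquad l=2,\dots,L.
\]
Define also
\[
\widetilde W_{ji}=W_{ji}-\frac{\gamma_k}{\sqrt{n_k}}\,x_jx_i\qquad(i\in G_k),
\]
and the events $A=\{W\text{ is balanced}\}$ and $\widetilde A=\{\widetilde W\text{ is balanced}\}$.

\begin{lemma}\label{Llikely}
For every $\mu$-small $S\subset G$ and every sign pattern $y$, one has $P_0(A\mid W_S=y)\ge1-\eta$. Moreover, $Q_0(\widetilde A)\ge1-\eta$.
\end{lemma}

\begin{proof}
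Fix $l\ge2$. By \eqref{few}, the condition $W_S=y$ affects at most $\mu_l$ of the rows $w_j$, $j\in G_l$ (it affects none if $\min S\notin F_l$). Their contribution to $n_l^{-1}\sum_jw_jw_j^\top$ has norm at most $\mu_l|F_l|/n_l\le1/2$. The other rows remain independent and uniform. Their contribution has mean $\preceq I$, and each of its entries has variance at most $1/n_l$. By Markov's inequality, its Frobenius distance from the mean exceeds $1/2$ with probability at most $4|F_l|^2/n_l\le\eta/L$. A union bound over $l$ proves the first claim.

Now work under $Q_0$, given $x$. For $i,i'\in G_k$, formula \eqref{density} gives
\[
\E W_{ji}=x_jx_i\frac{\E|Y_{n_k}|}{n_k}=\frac{\gamma_k}{\sqrt{n_k}}x_jx_i,
\qquad
\E W_{ji}W_{ji'}=\begin{cases}1,&i=i',\\0,&i\ne i'.\end{cases}
\]
The first identity uses the symmetry of $\sigma_{jk}$ in the variables $x_iW_{ji}$, and the second uses that $\sigma_{jk}$ is odd in $W$. The parts of a row that correspond to different $k$ are independent. So the rows $\widetilde w_j$ of $\widetilde W$ are independent and centered, with $\E\widetilde w_j\widetilde w_j^\top\preceq I$. Their entries have modulus at most $2$. Hence the Frobenius distance of $n_l^{-1}\sum_j\widetilde w_j\widetilde w_j^\top$ from its mean exceeds $1$ with probability at most $16|F_l|^2/n_l\le\eta/L$. A second union bound completes the proof.
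\end{proof}

\section{The finite-dimensional counterexample}\label{S4}

For an array $V$ as above, let $X(V)$ be the matrix indexed by $G\times G$ with entries $V_{ji}/\sqrt{n_l}$ for $j\in G_l$, $i\in F_l$, and zero elsewhere. Let $D$ be the diagonal matrix with $D_{ii}=1/\sqrt{n_l}$ for $i\in G_l$. We set
\[
B=I+\frac{X(W)+X(W)^\top}{4\sqrt L},\qquad M=\frac{\varepsilon}{2L}\,DBD .
\]
The matrix $|M|$ does not depend on $W$, and $0<M_{ii}\le1$.

\begin{lemma}\label{Lnorms}
On $A$ one has $M\succeq0$ and $\|M\|_{\infty,1}\le\varepsilon$. On $\widetilde A$ one has $M\succeq0$ and $\|M\|_{\infty,1}\ge1$.
\end{lemma}

\begin{proof}
If $V$ is balanced, then for every vector $f$
\[
\|X(V)f\|_2^2=\sum_{l=2}^L\frac1{n_l}\sum_{j\in G_l}\Big(\sum_{i\in F_l}V_{ji}f_i\Big)^2\le2L\|f\|_2^2 ,
\]
and therefore
\begin{equation}\label{bulk}
\|X(V)+X(V)^\top\|_2\le2\sqrt{2L}\le3\sqrt L .
\end{equation}
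On $A$ this gives $0\preceq B\preceq2I$. Since $\|Du\|_2^2\le L$ whenever $\|u\|_\infty\le1$, the first claim follows.

For the second, let $Z$ be the matrix whose $l$-th column equals $x_i/\sqrt{n_l}$ at $i\in G_l$ and zero elsewhere. Its $L$ columns are orthonormal, and $z:=Z\one=Dx$ satisfies $\|z\|_2^2=L$. By the definition of $\widetilde W$,
\[
X(W)+X(W)^\top=X(\widetilde W)+X(\widetilde W)^\top+Z\Gamma Z^\top ,
\]
where $\Gamma_{kk}=0$ and $\Gamma_{kl}=\gamma_{\min(k,l)}$ for $k\ne l$. The entries of $\Gamma-\gamma(\one\one^\top-I)$ have modulus at most $1/L$, so this $L\times L$ matrix has norm at most one. Thus $\Gamma\succeq\gamma\one\one^\top-2I$, and $Z\Gamma Z^\top\succeq\gamma zz^\top-2I$. On $\widetilde A$ we apply \eqref{bulk} to $\widetilde W$ and use $\sqrt L\ge2$ to obtain
\[
4\sqrt L\,B\succeq\gamma zz^\top+(\sqrt L-2)I\succeq\gamma zz^\top .
\]
Hence $M\succeq0$ and, by \eqref{Leta},
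\[
x^\top Mx=\frac\varepsilon{2L}z^\top Bz\ge\frac{\varepsilon\gamma\sqrt L}{8}\ge1 . \qedhere
\]
\end{proof}

The next statement contains everything that will be needed from this construction.

\begin{proposition}\label{Pfinite}
Let $\varepsilon\in(0,1)$ and $t\in\N$, and let $\mu:\N\to\N$ be nondecreasing. There are a finite interval $G$ starting at $t$ and finitely supported probability distributions $P,Q$ on the positive semidefinite matrices indexed by $G$, such that:
\begin{itemize}
\item[(a)] all the matrices $M$ in the two supports have the same $|M|$, and $M_{ii}\le1$;
\item[(b)] $\|M\|_{\infty,1}\le\varepsilon$ on the support of $P$, and $\|M\|_{\infty,1}\ge1$ on the support of $Q$;
\item[(c)] $Q(M_{S\times S}=y)\le(1+\varepsilon)P(M_{S\times S}=y)$ for every $\mu$-small $S\subset G$ and every $y$;
\item[(d)] each row of $M$ has the same distribution under $P$ and under $Q$.
\end{itemize}
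\end{proposition}

\begin{proof}
Let $P$ be the distribution of $M$ under $P_0(\cdot\mid A)$, and $Q$ its distribution under $Q_0(\cdot\mid\widetilde A)$. Then (a) holds by construction and (b) by Lemma \ref{Lnorms}. The submatrix $M_{S\times S}$ and the array $W_S$ determine each other. Lemmas \ref{Lratio} and \ref{Llikely} give
\[
Q_0(W_S=y\mid\widetilde A)\le\frac{e^\eta}{1-\eta}P_0(W_S=y),\qquad
P_0(W_S=y\mid A)\ge(1-\eta)P_0(W_S=y),
\]
so (c) follows from \eqref{Leta}.

For $i\in G$, consider the map that changes the sign of $x_i$ and of all the entries of $W$ having $i$ as one of their indices. It leaves every factor of \eqref{density} unchanged, so it preserves $P_0$ and $Q_0$. In $W$ and $\widetilde W$ it changes only the signs of row $i$ and column $i$, so it also preserves $A$ and $\widetilde A$. Now fix $j\in G_l$. The only random data in row $j$ of $M$ are the signs of the $M_{ji}$ with $i\notin G_l$, and the map associated with such an $i$ changes exactly one of them. So these signs are independent and uniform under both $P$ and $Q$, which proves (d).
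\end{proof}

\section{A class of kernels with assigned diagonal}\label{S5}

In this section we fix a critical sequence $d$ and local tests $T_1,T_2,\dots$, where $T_a$ uses the $m_a$-windows. Since $\sum_s\sqrt{d_s}=\infty$, we can choose $1=c_1<c_2<\dots$ so that the intervals $C_g=[c_g,c_{g+1})$ satisfy
\begin{equation}\label{cells}
\sum_{s\in C_g}\sqrt{d_s}\ge1,\qquad c_{g+1}>m_a(c_g)\quad\text{for all }a\le g .
\end{equation}
Let $g(s)$ be the index of the interval that contains $s$. Define
\[
\alpha_s=\frac{\sqrt{d_s}}{\sum_{s'\in C_{g(s)}}\sqrt{d_{s'}}},\qquad
\mu(g)=(g+1)\max_{a\le g}m_a(c_{g+1}).
\]
Then $\alpha_s^2\le d_s$, the $\alpha_s$ sum to one over each $C_g$, and $\mu$ is nondecreasing.

\begin{lemma}\label{Lsmall}
If $S\times S$ is an $m_a$-window, then every nonempty subset of $g(S)\cap[a,\infty)$ is $\mu$-small.
\end{lemma}

\begin{proof}
Let $i\in C_g$ and $g'=\max(g+1,a)$. By \eqref{cells}, $m_a(i)\le m_a(c_{g'})<c_{g'+1}$. So $[i,m_a(i)]$ meets only $C_g,\dots,C_{g'}$, which are at most $a+1$ intervals. From \eqref{window} we get $|g(S)|\le(a+1)m_a(\min S)$. If $h\in g(S)$ and $h\ge a$, then $\min S<c_{h+1}$, and hence $|g(S)|\le\mu(h)$.
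\end{proof}

We apply Proposition \ref{Pfinite} repeatedly, with this $\mu$ and with $\varepsilon=2^{-h}$ for $h=1,2,\dots$. This gives consecutive intervals $J_1,J_2,\dots$ that partition $\N$, and distributions $P_h,Q_h$ on matrices indexed by $J_h$. Let $\Omega_h$ and $\Omega_h'$ be their supports. They are finite and, by (b), disjoint. For $\omega\in\prod_h(\Omega_h\cup\Omega_h')$, put $M(\omega)=\diag(\omega_1,\omega_2,\dots)$ and
\[
K(\omega)_{ss}=d_s,\qquad K(\omega)_{ss'}=\alpha_s\alpha_{s'}M(\omega)_{g(s)g(s')}\quad(s\ne s').
\]

\begin{lemma}\label{Lkernel}
Each $K(\omega)$ belongs to $\Kd$, and $|K(\omega)|$ does not depend on $\omega$. The kernel $K(\omega)$ is stable if and only if $\omega_h\in\Omega_h$ for all but finitely many $h$.
\end{lemma}

\begin{proof}
The claim on $|K(\omega)|$ follows from (a). For a finitely supported $u$, let $v_g=\sum_{s\in C_g}\alpha_su_s$. Then
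\[
u^\top K(\omega)u=v^\top M(\omega)v+\sum_s\big(d_s-\alpha_s^2M(\omega)_{g(s)g(s)}\big)u_s^2 .
\]
The coefficient of $u_s^2$ in the last sum lies in $[0,d_s]$, so $K(\omega)\succeq0$. As $u$ ranges over the finitely supported vectors with $\|u\|_\infty\le1$, so does $v$. Hence
\[
\sum_h\|\omega_h\|_{\infty,1}\le\|K(\omega)\|_{\infty,1}\le\sum_h\|\omega_h\|_{\infty,1}+\sum_sd_s .
\]
The conclusion follows from (b) and Theorem \ref{known}.
\end{proof}

Write $\tau_a(\omega)=T_a(K(\omega))$. Since $|K(\omega)|$ is fixed, the term of $\tau_a$ attached to a square $S\times S$ depends only on the principal submatrices of the $\omega_h$ indexed by the sets $g(S)\cap J_h$. The term attached to a row depends only on one row of one $\omega_h$. In both cases finitely many coordinates of $\omega$ are involved. So $\tau_a$ is a countable sum of nonnegative locally constant functions, and it is lower semicontinuous for the product of the discrete topologies.

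The next lemma transfers a bound on $\tau_a$ from stable to unstable kernels.

\begin{lemma}\label{Ltransfer}
Let $n\ge a$ and fix $\omega_h\in\Omega_h\cup\Omega_h'$ for $h\le n$. Suppose that $\tau_a\le C$ for every continuation with $\omega_h\in\Omega_h$ for all $h>n$. Let $H$ be any set of integers larger than $n$. Fix $\omega_h\in\Omega_h$ for the $h>n$ outside $H$, and draw $\omega_h$ from $Q_h$ independently for $h\in H$. Then $\E\,\tau_a\le eC$.
\end{lemma}

\begin{proof}
Let $\E'$ be the expectation obtained by drawing $\omega_h$, $h\in H$, from $P_h$ instead. By assumption $\E'\tau_a\le C$. A term attached to a row has the same mean under $\E$ and $\E'$, by (d).

Consider the term attached to a square $S\times S$. For $h\in H$ we have $\min J_h\ge h>a$. By Lemma \ref{Lsmall}, the set $g(S)\cap J_h$ is therefore empty or $\mu$-small. By (c) and independence, each value of the corresponding tuple of submatrices is at most $\prod_h(1+2^{-h})\le e$ times as likely under the $Q_h$ as under the $P_h$. The term is nonnegative, so its $\E$-mean is at most $e$ times its $\E'$-mean. Summing over the windows gives $\E\,\tau_a\le e\,\E'\tau_a\le eC$.
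\end{proof}

\section{No local test is equivalent to RKHS stability}\label{S6}

We can now prove the first main result.

\begin{theorem}\label{main1}
Let $d$ be critical and let $T_1,T_2,\dots$ be local tests. There are a stable kernel $K\in\Kd$ and an unstable kernel $K'\in\Kd$, with $|K|=|K'|$, such that
\begin{itemize}
\item[(i)] $K$ fails every $T_a$ that is sufficient on $\Kd$;
\item[(ii)] $K'$ passes every $T_a$ that is necessary on $\Kd$.
\end{itemize}
\end{theorem}

\begin{proof}
Both kernels are taken from the class of Section \ref{S5}, so they have diagonal $d$ and the same moduli.

(i) The space $\Omega=\prod_h\Omega_h$ is compact and metrizable, and $K(\omega)$ is stable for all $\omega\in\Omega$. Let $T_a$ be sufficient on $\Kd$ and let $C\in\N$. We claim that the closed set $\{\omega\in\Omega:\tau_a(\omega)\le C\}$ has empty interior. Otherwise it contains all the elements of $\Omega$ with certain prescribed first $n$ coordinates, and we may take $n\ge a$. Lemma \ref{Ltransfer}, with $H=\{n+1,n+2,\dots\}$, then yields an $\omega$ with $\tau_a(\omega)<\infty$ and $\omega_h\in\Omega_h'$ for all $h>n$. So $K(\omega)$ passes $T_a$, but it is unstable by Lemma \ref{Lkernel}. This contradicts sufficiency.

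By Baire's theorem, some $\omega\in\Omega$ lies outside all these countably many sets. We take $K=K(\omega)$.

(ii) We construct integers $0=h_0<h_1<h_2<\dots$ and fix $\omega_h\in\Omega_h$ for all $h\notin\{h_1,h_2,\dots\}$. Suppose this has been done up to $h_{a-1}$. If $T_a$ is not necessary on $\Kd$, put $h_a=h_{a-1}+1$.

Otherwise, let $\Xi_a$ be the finite set of segments $\xi=(\omega_1,\dots,\omega_{h_{a-1}})$ that take the values already fixed and have $\omega_{h_b}\in\Omega'_{h_b}$ for $1\le b<a$. The function
\[
\zeta\longmapsto\max_{\xi\in\Xi_a}\tau_a(\xi,\zeta),\qquad\zeta\in\prod_{h>h_{a-1}}\Omega_h,
\]
is lower semicontinuous. It is finite, because all the kernels $K(\xi,\zeta)$ are stable by Lemma \ref{Lkernel}. By Baire's theorem it is bounded on a nonempty open set. So we can choose $h_a>\max(a,h_{a-1})$ and values $\omega_h\in\Omega_h$ for $h_{a-1}<h<h_a$, such that the function is bounded on the set of all $\zeta$ beginning with these values. This completes the step.

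Now draw $\omega_{h_a}$ from $Q_{h_a}$, independently for all $a\ge1$. The kernel $K(\omega)$ is always unstable. Let $T_a$ be necessary on $\Kd$. For each of the finitely many outcomes of $\omega_{h_1},\dots,\omega_{h_{a-1}}$, Lemma \ref{Ltransfer} applies with $n=h_a-1$ and $H=\{h_a,h_{a+1},\dots\}$. Hence $\tau_a(\omega)<\infty$ almost surely. There are countably many tests, so almost every $\omega$ gives a kernel $K'=K(\omega)$ as required.
\end{proof}

The theorem of \cite{BP} follows from (i), applied to the single test $\sum_{i,j}|K_{ij}|$ and to any one critical diagonal. That test is trivially both necessary and sufficient on $\Kd$ when $d$ is not critical. We therefore have a complete classification of diagonals.

\begin{corollary}\label{cor}
For a nonnegative sequence $d$, the following are equivalent:
\begin{itemize}
\item some local test is necessary and sufficient for stability on $\Kd$;
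\item absolute summability is necessary and sufficient for stability on $\Kd$;
\item $\sum_i\sqrt{d_i}<\infty$ or $\sum_id_i=\infty$.
\end{itemize}
\end{corollary}

\begin{remark}
Neither countability nor locality can be dropped. The tests $\sum_i|\sum_jK_{ij}u_j|$, $u\in\ell_\infty$, are local and necessary, and only stable kernels pass all of them. So (ii) is false for uncountable families. Next, let $K^{(N)}$ be the leading $N\times N$ submatrix of $K$. The increments of $\|K^{(N)}\|_{\infty,1}$ are nonnegative, and they are summable exactly when $K$ is stable. So an exact test exists once all the squares $[1,N]\times[1,N]$ are allowed as windows. The proof also uses the nonnegativity of the terms, and it says nothing about series that converge through cancellation between different windows.
\end{remark}

\begin{remark}
Apart from the assigned diagonal, Theorem \ref{main1} also holds in continuous time, with each index $i$ in a window replaced by the real interval $[i-1,i]$. Take a continuous $\phi\ge0$, supported in $(0,1)$, with integral one. Associate with $K$ the Mercer kernel
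\[
\widehat K(s,t)=\sum_{i,j}K_{ij}\,\phi(s-i+1)\,\phi(t-j+1).
\]
Its RKHS consists of the functions $\sum_if_i\phi(\cdot-i+1)$ with $f$ in the RKHS of $K$. So it is contained in $L^1$ exactly when $K$ is stable. A continuous-time test evaluated at $\widehat K$ is a local test of $K$, and the theorem applies. The test $\iint|\widehat K|$ gives the result of \cite{BPct}.
\end{remark}

\section{The exact degree of summability of stable kernels}\label{S7}

We turn to the series $\sum_{i,j}|K_{ij}|^p$. In this section $d$ is nonnegative and summable, and $d_n^*$ is its $n$-th largest term. For $1<p<2$ we put
\[
q=\frac p{2-p}>1,\qquad \Delta_p(d)=\sum_nn\,(d_n^*)^q ,
\]
so that $q(1-p/2)=p/2$.

We use the positive semidefinite case of Grothendieck's inequality \cite{Nesterov,Pisier}. It states that, for a finite $M\succeq0$,
\[
\max\{\tr(MR):\ R\succeq0,\ R_{ii}=1\text{ for all }i\}\le\frac\pi2\|M\|_{\infty,1}.
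\]
By semidefinite duality, the left side equals $\min\{\sum_iw_i:\diag(w)\succeq M\}$. So, if $M\ne0$, there are $w_i>0$ with
\begin{equation}\label{weights}
M\preceq\diag(w),\qquad\sum_iw_i\le2\|M\|_{\infty,1}.
\end{equation}

\begin{lemma}\label{Lupper}
For $1<p<2$ there is a constant $\kappa_p$, depending only on $p$, such that every stable $K\in\Kd$ satisfies
\[
\sum_{i,j}|K_{ij}|^p\le\kappa_p\,\|K\|_{\infty,1}^{p/2}\,\Delta_p(d)^{1-p/2}.
\]
\end{lemma}

\begin{proof}
It suffices to bound the sum for a nonzero $N\times N$ principal submatrix $M$. Take $w$ as in \eqref{weights}, order the indices so that $w_1\ge\dots\ge w_N$, and put $w_j=0$ for $j>N$. The matrix $\bar M$ with entries $M_{ij}/\sqrt{w_iw_j}$ satisfies $0\preceq\bar M\preceq I$, so $\bar M^2\preceq\bar M$. On the diagonal this reads
\[
\sum_j\frac{M_{ij}^2}{w_j}\le M_{ii}.
\]
With $t_i=\sum_{j\ge i}w_j^q$, H\"older's inequality then gives $\sum_{j\ge i}|M_{ij}|^p\le M_{ii}^{p/2}t_i^{1-p/2}$. The $t_i$ are nonincreasing. By the symmetry of $M$, the rearrangement inequality and H\"older's inequality again,
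\begin{equation}\label{holder}
\sum_{i,j}|M_{ij}|^p\le2\sum_i(d_i^*)^{p/2}t_i^{1-p/2}
\le2\,\Delta_p(d)^{1-p/2}\Big(\sum_i(t_i/i)^{1/q}\Big)^{p/2}.
\end{equation}
The last sum is controlled by Stechkin's inequality, whose short proof we recall. For $2^k\le i<2^{k+1}$,
\[
t_i^{1/q}\le\Big(\sum_{l\ge k}2^lw_{2^l}^q\Big)^{1/q}\le\sum_{l\ge k}2^{l/q}w_{2^l}.
\]
Consequently
\[
\sum_i(t_i/i)^{1/q}\le\sum_{l\ge0}2^{l/q}w_{2^l}\sum_{k=0}^l2^{k(1-1/q)}
\le\frac{\sum_l2^lw_{2^l}}{1-2^{1/q-1}}\le\frac{2\sum_iw_i}{1-2^{1/q-1}} .
\]
Together with \eqref{weights}, \eqref{holder} and $\|M\|_{\infty,1}\le\|K\|_{\infty,1}$, this proves the lemma.
\end{proof}

For the converse we use Hadamard matrices, the classical extremal examples for Littlewood's inequality. If $r$ is a power of two, let $\mathsf H_r$ be the Sylvester matrix of order $r$. It is symmetric, has entries $\pm1$ and satisfies $\mathsf H_r^2=rI$. The matrix
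\[
R_r=\tfrac13\big(2I+r^{-1/2}\mathsf H_r\big)
\]
satisfies $0\preceq R_r\preceq I$, and all its entries have modulus at least $1/(3\sqrt r)$. For $\beta>0$ and $r\le2^k$, let $M=\beta R_r\otimes\one\one^\top$, with $\one$ of length $2^k/r$. This is a positive semidefinite matrix of order $2^k$, with
\begin{equation}\label{block}
M_{ii}\le\beta,\qquad\|M\|_{\infty,1}\le\beta r\Big(\frac{2^k}r\Big)^2=\frac{4^k\beta}r,\qquad
\sum_{i,j}|M_{ij}|^p\ge3^{-p}\,4^k\beta^pr^{-p/2}.
\end{equation}

\begin{lemma}\label{Llower}
If $1<p<2$ and $\Delta_p(d)=\infty$, then some stable $K\in\Kd$ has $\sum_{i,j}|K_{ij}|^p=\infty$.
\end{lemma}

\begin{proof}
After scaling we may assume $d_1^*\le1$. All the $d_n^*$ are positive, and we choose distinct indices $i_n$ with $d_{i_n}=d_n^*$. For $k\ge0$ put $\beta_k=d^*_{2^{k+1}}$ and $b_k=4^k\beta_k^q$. By monotonicity,
\[
\sum_k2^k\beta_k\le\sum_nd_n^*<\infty,\qquad \sum_{2^{k+1}<n\le2^{k+2}}n(d_n^*)^q\le8b_k .
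\]
In particular $\sum_kb_k=\infty$. Let $\Lambda_k=1+b_0+\dots+b_k$ and $\theta_k=b_k\Lambda_k^{-2/p}$. Since $2/p>1$, the Abel--Dini theorem gives
\[
\sum_k\theta_k<\infty,\qquad\sum_k\frac{b_k}{\Lambda_k}=\infty .
\]
We have $\theta_k\le b_k\le4^k\beta_k$. So there is a largest $r_k\in\{1,2,4,\dots,2^k\}$ such that $s_k:=4^k\beta_k/r_k\ge\theta_k$. Either $r_k=2^k$ and $s_k=2^k\beta_k$, or $s_k<2\theta_k$ by maximality. Hence $\sum_ks_k<\infty$.

On the indices $\{i_n:2^k<n\le2^{k+1}\}$ place the block of \eqref{block} with $\beta=\beta_k$ and $r=r_k$, and put zeros outside these blocks. The diagonal of this matrix is at most $d$. Adding a nonnegative diagonal matrix, we obtain $K\in\Kd$ with
\[
\|K\|_{\infty,1}\le\sum_ks_k+\sum_id_i<\infty .
\]
By \eqref{block}, the contribution of the $k$-th block to $\sum_{i,j}|K_{ij}|^p$ is at least
\[
3^{-p}4^k\beta_k^pr_k^{-p/2}=3^{-p}b_k^{1-p/2}s_k^{p/2}\ge3^{-p}b_k^{1-p/2}\theta_k^{p/2}=3^{-p}\frac{b_k}{\Lambda_k},
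\]
and these numbers have infinite sum.
\end{proof}

We arrive at the second main result.

\begin{theorem}\label{main2}
Let $d$ be nonnegative and summable, and let $p>0$. There is a stable kernel with diagonal $d$ and $\sum_{i,j}|K_{ij}|^p=\infty$ if and only if one of the following holds:
\begin{itemize}
\item $p\le1$ and $\sum_nd_n^{p/2}=\infty$;
\item $1<p<4/3$ and $\sum_nn\,(d_n^*)^{p/(2-p)}=\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $p\le1$. The condition is necessary because $|K_{ij}|\le\sqrt{d_id_j}$. Suppose that it holds. If $\sum_i\sqrt{d_i}<\infty$, the kernel $K_{ij}=\sqrt{d_id_j}$ is stable and not $p$-summable. Otherwise $d$ is critical. Corollary \ref{cor} then provides a stable kernel in $\Kd$ that is not absolutely summable, and hence not $p$-summable.

For $1<p<4/3$ the claim follows from Lemmas \ref{Lupper} and \ref{Llower}. Finally, $nd_n^*\le\sum_id_i$ implies $\Delta_{4/3}(d)\le(\sum_id_i)^2$. By Lemma \ref{Lupper}, or by Littlewood's theorem, every stable kernel is therefore $p$-summable for $p\ge4/3$.
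\end{proof}

For example, let $d_i=i^{-\nu}$ with $1<\nu\le2$. A stable kernel with this diagonal can fail to be $p$-summable exactly when $p\le4/(\nu+2)$. Also, the blocks \eqref{block} with $r=2^k$ and $\beta=2^{-k}(k+1)^{-2}$, $k\ge0$, form a single stable kernel that is not $p$-summable for any $p<4/3$.

\begin{remark}
The argument of \cite{BP} rests on the smallest value $\lambda(k)$ of $\|M\|_{\infty,1}/\sum_{i,j}|M_{ij}|$ over the nonzero $M\succeq0$ of order $k$. It is shown there that $\lambda(k)=O((\log k)^{-1/2})$. The true order is the same as for general matrices:
\[
k^{-1/2}\le\lambda(k)\le3\sqrt2\,k^{-1/2}.
\]
For the upper bound, pad $R_r$ with zeros, where $k/2<r\le k$. For the lower bound, the Cauchy--Schwarz inequality for the form $M$ gives $\sum_j|M_{ij}|\le(M_{ii}\|M\|_{\infty,1})^{1/2}$. Then sum over $i$ and use $\tr M\le\|M\|_{\infty,1}$, which follows by averaging $u^\top Mu$ over sign vectors.
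\end{remark}

\section{Conclusions}

The gap found in \cite{BP} between stability and absolute summability cannot be closed by choosing another local series. Unless the diagonal already decides the matter, any countable list of sufficient local tests misses a stable kernel, and any countable list of necessary ones admits an unstable kernel. This remains true when the tests know the modulus of every entry and can inspect the signs in windows that grow at any prescribed rate. For the tests based on $p$-summability, Theorem \ref{main2} identifies exactly the diagonals on which they are necessary.

\end{document}
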